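# Finding clusterings made of near-optimal clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance has the $(1+\alpha,\epsilon)$-property if every $(1+\alpha)$-approximation to the clustering objective is $\epsilon$-close to the target. For several objectives this property is known to allow error $O(\epsilon/\alpha)$ in polynomial time, even when $(1+\alpha)$-approximation is NP-hard. A true $(1+\alpha)$-approximation offers more, however. It is accurate on *every part* of the data on which all near-optimal solutions are accurate, whatever happens elsewhere. We ask whether this too can be achieved efficiently.

For correlation clustering on complete graphs, k-median and k-means, the answer is yes. On every instance, and for every fixed $\alpha>0$, we find in polynomial time a clustering whose clusters are all taken, unchanged, from $O(1/\alpha)$ different $(1+\alpha)$-approximations. For correlation clustering we show that both this number and the error bound $O(\epsilon/\alpha)$ of Balcan and Braverman are optimal up to constants, unless NP = RP. For min-sum the answer is no. It is NP-hard to tell whether two points belong together, even when all 1.46-approximations agree on the answer.

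## 1 Introduction

Clustering objectives often stand in for an unknown target clustering. Approximating an objective is then useful to the extent that cheap solutions resemble the target. Balcan, Blum and Gupta [3] made this into an assumption, the $(c,\epsilon)$-property, and showed that for k-median and k-means it yields error $O(\epsilon/\alpha)$ for any $c=1+\alpha$. Balcan and Braverman [4] proved the same for correlation clustering, and for min-sum given a constant-factor estimate of the optimum. In this sense one can have the benefit of a $(1+\alpha)$-approximation without computing one.

These guarantees concern the data set as a whole. Suppose that the objective determines one family of proteins perfectly and is ambiguous about most of the others. Then $\epsilon$ is large and the guarantees say nothing. A true $(1+\alpha)$-approximation would still get that family right, without being told which family it is.

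This leads to our question. *Can an efficient algorithm be accurate wherever the near-optimal solutions are accurate? Can it even output only clusters that occur in near-optimal solutions?*

### 1.1 Our Results

Call a clustering an *$(\alpha,m)$-patchwork* if there are $m$ $(1+\alpha)$-approximations that together contain all of its clusters. A patchwork has error at most $m\epsilon$ on every subset on which the $(1+\alpha,\epsilon)$-property holds, simultaneously for all subsets and all $\epsilon$. It also contains every cluster shared by all $(1+\alpha)$-approximations.

For correlation clustering we compute an $(\alpha,\lceil5/\alpha\rceil)$-patchwork of any instance in polynomial time, for any fixed $\alpha$ (Theorem 8). The problem is APX-hard, so the near-optimal solutions themselves cannot in general be found. On the whole data set this gives error $\lceil5/\alpha\rceil\epsilon$, compared with $(49/\alpha+1)\epsilon$ in [4], although our running time depends on $\alpha$. We show that error $\Omega(\epsilon/\alpha)$ is unavoidable unless NP = RP (Theorem 10). For k-median and k-means we compute $(\alpha,O(1/\alpha))$-patchworks for arbitrary $k$ (Theorem 13). Neither algorithm is given $\epsilon$.

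For min-sum we show that the theorem of [4] has no local version. Even if we are handed a subset on which all 1.46-approximations agree exactly, it is NP-hard to cluster that subset with error below $1/4$ (Theorem 16). The same construction shows that min-sum is NP-hard to approximate within 1.46, even when $k-1$ clusters cost polynomially more than $k$ (Corollary 17).

### 1.2 Related Work

**Work on local stability:** The closest work is that of Balcan and White [6]. They show that local search recovers each optimal cluster that survives all $c$-perturbations of the distances, for $c>3$ (k-median) and $c>9$ (k-means). In particular it recovers the clusters shared by all $c$-approximations for those $c$. We recover such clusters for every $c>1$, and also handle arbitrary subsets and approximate agreement. Their hypothesis is weaker at equal $c$, so our results do not contain theirs. Balcan, Röglin and Teng [5] study instances that become stable once a few points are deleted, and output a list of clusterings. In our setting no points are deleted from the objective, and the stable part may be tiny.

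**Work on approximation algorithms:** Correlation clustering [7] is APX-hard [8]. We use the deterministic 2.06-approximation of [9]; a recent preprint reaches 1.387 [18]. Awasthi, Blum and Sheffet [2] give a PTAS for k-median and k-means when $k-1$ clusters cost noticeably more than $k$. Corollary 17 rules out an analogue for min-sum. The largest earlier hardness factor we know for metric min-sum is 1.415 [12]; see [23] for a recent account. Whether the form $\epsilon/\alpha$ is intrinsic was asked in [3] for the objectives studied there.

**Techniques we borrow:** Our starting point is the correlation clustering argument of [4], which uses a constant-factor approximation to locate cheap changes to the optimum. We insert whole clusters, as in the local move of [14]. We also use atoms as in [7, 13] and the sampling argument of [19]. Section 4 combines the pairing of centers from [1, 21], applied to the optimum as in [11], with a case distinction from [10]. Our lower bounds build on stability-preserving reductions [17, 24] and on the facility location reduction of [20].

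## 2 Definitions and Preliminaries

We are given a set $S$ of $n$ points with an unknown target clustering $\mathcal C_T$. A k-clustering is a partition of $S$ into at most $k$ sets. We consider the following objectives $\Phi$.

**Correlation clustering** Every pair of points is labeled $+$ or $-$. The cost is the number of $+$ pairs that are separated plus the number of $-$ pairs that are not. The number of clusters is unrestricted.

**k-median and k-means** The cost of a k-clustering is $\sum_A\min_c\sum_{x\in A}d(x,c)^p$, summed over its clusters $A$. For k-median, $p=1$, $d$ is a metric and $c$ ranges over $S$. For k-means, $p=2$ and $c$ ranges over a Euclidean space containing $S$.

**Min-sum clustering** The cost of a k-clustering is the sum of the metric $d(x,y)$ over unordered pairs lying in a common cluster.

We write $\mathcal C^*$ for an optimal clustering and OPT for its cost. Throughout, $0<\alpha\le1$. For nonempty $Q\subseteq S$, let $dist_Q(\mathcal C,\mathcal C')$ be the smallest fraction of $Q$ that must be deleted for $\mathcal C$ and $\mathcal C'$ to induce the same partition on the rest of $Q$. This is the usual misclassification rate under the best matching of clusters, and it satisfies the triangle inequality. The *error* of $\mathcal C$ on $Q$ is $dist_Q(\mathcal C,\mathcal C_T)$.

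**Definition 1** *An instance satisfies the $(c,\epsilon)$-property on $Q$ if every clustering of cost at most $c\cdot\mathrm{OPT}$ has error at most $\epsilon$ on $Q$.*

The case $Q=S$ is the property studied in [3, 4].

**Definition 2** *A clustering $\mathcal C$ is an $(\alpha,m)$-patchwork if there are clusterings $\mathcal C_1,\dots,\mathcal C_m$, each of cost at most $(1+\alpha)\mathrm{OPT}$, such that every cluster of $\mathcal C$ is a cluster of some $\mathcal C_j$.*

**Fact 3** *Let $\mathcal C$ be an $(\alpha,m)$-patchwork.*

*(a) For all $Q$ and $\epsilon$, if the $(1+\alpha,\epsilon)$-property holds on $Q$, then $\mathcal C$ has error at most $m\epsilon$ on $Q$.*

*(b) A set that is a cluster of every $(1+\alpha)$-approximation is a cluster of $\mathcal C$.*

**Proof:** For each $j$, delete at most $\epsilon|Q|$ points so that $\mathcal C_j$ and $\mathcal C_T$ agree on the rest of $Q$. Let $x,y\in Q$ survive all $m$ deletions, and let $\mathcal C_j$ contain the $\mathcal C$-cluster of $x$. Then $x,y$ are together in $\mathcal C$ iff they are together in $\mathcal C_j$, iff they are together in $\mathcal C_T$. This proves (a). For (b), take a point $x$ of the set. Its cluster in $\mathcal C$ is its cluster in some $\mathcal C_j$, which is the given set. ■

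## 3 The Correlation Clustering Problem

By [4], any 2.5-approximation has error $O(\epsilon/\alpha)$ on $S$. This does not extend to subsets. Take an instance with $\mathrm{OPT}>2$ and add an isolated $+$ clique on OPT vertices. Every 1.5-approximation has this clique as a cluster, but a 2-approximation may detach one of its vertices.

**General overview of our construction.** Inserting a set into $\mathcal C^*$ as a new cluster costs at most the number of disagreements touching that set. So clusters with few disagreements can be inserted in batches. The difficulty lies with clusters that carry a constant fraction of OPT. We split the graph at degree roughly $\sqrt{\mathrm{OPT}}$, which is almost free. In the low-degree part, all reasonable clusters have few disagreements. In the high-degree part only $O(\sqrt{\mathrm{OPT}})$ vertices are in doubt, so we can cluster it almost optimally.

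### 3.1 Properties of Correlation Clustering

We call $+$ pairs *edges*. Let $\Gamma(v)$ consist of $v$ and its neighbors, and let $\deg(v)=|\Gamma(v)|$. For a clustering of a subset, $\Phi$ counts only disagreements inside that subset.

Fix a 2.06-approximation $\mathcal C^0$, of cost $\Lambda>0$. (If $\Lambda=0$, it is optimal and we output it.) Let $w(v)$ and $w_0(v)$ be the numbers of disagreements at $v$ in $\mathcal C^*$ and $\mathcal C^0$. Thus $\sum_v w(v)=2\mathrm{OPT}$ and $\sum_v w_0(v)=2\Lambda$. Set
$$\delta=\alpha/50,\qquad R=2+4/\delta,\qquad L=(4+\ln R)/\delta,\qquad\eta=1/41.$$

An edge is *balanced* if the degrees of its endpoints are within a factor $R$. A threshold $D$ splits $S$ into $U=\{v:\deg(v)\ge D\}$ and $V=S\setminus U$. Choose
$$D\in[e^{-L}\sqrt{\delta\Lambda},\ \sqrt{\delta\Lambda}]$$
to minimize the number of balanced edges between $U$ and $V$. There are at most $n+1$ splits to compare. Let $e(U,V)$ count all edges between $U$ and $V$.

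**Lemma 4** $\Phi(\mathcal C^*|_U)+\Phi(\mathcal C^*|_V)+e(U,V)\le(1+2\delta)\mathrm{OPT}$.

**Proof:** It suffices to show that at most $2\delta\,\mathrm{OPT}$ edges inside clusters of $\mathcal C^*$ go between $U$ and $V$.

Let $B\in\mathcal C^*$. Isolating a vertex does not lower the cost, so $\deg(v)>|B|/2$ for all $v\in B$. For $u,v\in B$ we have $|\deg(u)-\deg(v)|\le w(u)+w(v)$, and hence
$$\left|\ln\frac{\deg(u)}{\deg(v)}\right|\le\frac{2(w(u)+w(v))}{|B|}.$$
Summed over all pairs inside clusters, this is at most $4\mathrm{OPT}$. At most OPT edges join different clusters. So the left side, summed over all balanced edges, is at most $(4+\ln R)\mathrm{OPT}$. If $\ln D$ were uniform in its range, which has length $L$, we would cut at most $\delta\,\mathrm{OPT}$ balanced edges in expectation. Our choice of $D$ does at least as well.

Now suppose $u,v\in B$ and $\deg(u)>R\deg(v)$. Then $w(u)\ge\deg(u)-|B|>2|B|/\delta$. So $u$ is the higher-degree endpoint of at most $\delta w(u)/2$ unbalanced edges inside $B$. These add up to at most $\delta\,\mathrm{OPT}$. ■

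For $A\in\mathcal C^0$ let $A^\circ=\{v\in A:w_0(v)\le\eta|A|\}$. We call $A^\circ$ an *atom* if $|A^\circ|\ge(1-\eta)|A|$. The next lemma is a version of a known fact (see [13]).

**Lemma 5** *Each atom lies inside one cluster of $\mathcal C^*$, and different atoms lie in different clusters.*

**Proof:** Let $X=A^\circ$ be an atom and $x=|X|$. Every $v\in X$ satisfies $|\Gamma(v)\triangle X|\le2\eta|A|\le x/20$. Let $X_1=X\cap B$ be the largest intersection of $X$ with a cluster $B\in\mathcal C^*$.

At least $x(x-|X_1|)/2$ pairs of $X$ are separated in $\mathcal C^*$. Making $X$ a cluster of its own therefore changes the cost by at most
$$\sum_{v\in X}|\Gamma(v)\triangle X|-\frac{x(x-|X_1|)}2.$$
This must be nonnegative, so $|X_1|\ge0.9x$.

Splitting $B$ into $X_1$ and $B\setminus X$ does not help either, so at least half of the pairs between these sets are edges. There are at most $|X_1|x/20$ such edges, which gives $|B\setminus X|\le x/10$.

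Suppose $v\in X\setminus B$. It has at most $0.15x$ neighbors in its own cluster. In $B$ it has at least $0.85x$ neighbors and at most $0.15x$ non-neighbors. Moving it to $B$ lowers the cost, a contradiction. Hence $X\subseteq B$. Finally, if two atoms shared a cluster, each would be at most a tenth the size of the other. ■

Call a vertex *free* if it lies in $U$ and in no atom.

**Lemma 6** *There are at most $8\Lambda/(\eta^2D)$ free vertices.*

**Proof:** At most $4\Lambda/(\eta D)$ vertices have $w_0(v)\ge\eta D/2$. Let $v$ be any other free vertex, with cluster $A\in\mathcal C^0$. Then $|A|\ge\deg(v)-w_0(v)\ge D/2$, so $v\in A^\circ$, and thus $A^\circ$ is not an atom. Therefore
$$\sum_{u\in A}w_0(u)>\eta^2|A|^2\ge\eta^2|A|D/2.$$
Such clusters have total size at most $4\Lambda/(\eta^2D)$. ■

### 3.2 Algorithm for Correlation Clustering

We place the free vertices using the sampling argument of [19]. We need a form whose accuracy does not depend on the number of labels or on the unary costs.

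**Lemma 7** *Let $F$ be a set of $r\le n$ elements. For $\ell:F\to[n]$ let*
$$f(\ell)=\sum_va_v(\ell_v)+\sum_{\{u,v\}}s_{uv}\mathbf 1[\ell_u=\ell_v],$$
*where the $a_v$ are arbitrary and $|s_{uv}|\le1$. For any integer $q\ge1$ we can find, in time $n^{O(q^3)}$, a labeling of value at most $\min f+3r^2/q$.*

**Proof:** Put $s_{vv}=0$ and split $F$ into sets $F_1,\dots,F_q$ of size at most $\lceil r/q\rceil$. A *hint* is a sequence of $q^2$ pairs $(u_i,\lambda_i)\in F\times[n]$. It defines
$$\hat g(v,\lambda)=\frac r{q^2}\sum_is_{u_iv}\mathbf 1[\lambda_i=\lambda].$$
Given a hint for $F_j$, each $v\in F_j$ takes a label minimizing $a_v(\lambda)+\hat g(v,\lambda)$. We try all $q$-tuples of hints and keep the best labeling.

For the analysis, start from an optimal labeling and relabel $F_1,\dots,F_q$ in turn. Let $\ell$ be the labeling before step $j$, and let $g(v,\lambda)=\sum_us_{uv}\mathbf 1[\ell_u=\lambda]$. Choose the $u_i$ independently and uniformly, with $\lambda_i=\ell_{u_i}$. Then $\hat g$ is an unbiased estimate of $g$, and $\sum_\lambda\mathrm{Var}\,\hat g(v,\lambda)\le r^2/q^2$. Hence $\mathbf E\max_\lambda|\hat g(v,\lambda)-g(v,\lambda)|\le r/q$. Fix a hint for which these maxima sum to at most $|F_j|r/q$ over $F_j$.

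Relabeling $F_j$ by this hint raises the sum of the terms $a_v+g(v,\cdot)$ by at most $2|F_j|r/q$. The true change in $f$ differs from this change by at most 2 for each pair inside $F_j$, so by at most $|F_j|(|F_j|-1)\le|F_j|r/q$. Summing over $j$ gives the claim. ■

---

**Algorithm 1** Patchwork Algorithm

**Input:** a labeled complete graph, $\alpha$.

- Compute $\mathcal C^0$, its atoms, and the split $(U,V)$.
- Give the atoms distinct labels in $[n]$. Label the free vertices using Lemma 7 with $q=\lceil400e^{2L}/(\eta^4\delta^2)\rceil$, where $f$ is the cost of the resulting clustering of $U$. Call this clustering $\mathcal C_U$.
- Compute a 2.06-approximation $\mathcal C_V$ on $V$. While some vertex has more non-neighbors than neighbors in its cluster, isolate it.

**Output:** $\mathcal C_U\cup\mathcal C_V$.

---

**Theorem 8** *For fixed $\alpha$, Algorithm 1 runs in deterministic polynomial time and outputs an $(\alpha,\lceil5/\alpha\rceil)$-patchwork on every instance.*

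**Proof:** The parameter $q$ depends only on $\alpha$, and each isolation lowers the cost, so the running time is polynomial.

Up to an additive constant, the cost on $U$ has the form required by Lemma 7, with $s_{uv}=-1$ on edges and $+1$ otherwise. By Lemma 5, some labeling gives $\mathcal C^*|_U$. By Lemma 6 and the choice of $D$,
$$\Phi(\mathcal C_U)-\Phi(\mathcal C^*|_U)\le\frac{192e^{2L}\Lambda}{\eta^4\delta q}\le\delta\,\mathrm{OPT}.\tag{1}$$

For $A\in\mathcal C_V$, let $h(A)$ count the disagreements of $\mathcal C_V$ with an endpoint in $A$. Then $\sum_Ah(A)\le2\Phi(\mathcal C_V)\le4.12\,\mathrm{OPT}$. After the isolation step, each $v\in A$ has at most $\deg(v)<D$ disagreements, and $|A|<2D$. Hence $h(A)\le2D^2\le5\delta\,\mathrm{OPT}$.

Let $m=\lceil5/\alpha\rceil$. Distribute the clusters of $\mathcal C_V$ among $m$ classes, always adding to the class of smallest total $h$. Each class ends with total at most $(0.824\alpha+5\delta)\mathrm{OPT}$.

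Let $\mathcal C_j$ consist of $\mathcal C_U$, the $j$th class, and the restriction of $\mathcal C^*$ to the remaining vertices. A pair inside $V$ is treated as in $\mathcal C_V$ if it touches the $j$th class, and as in $\mathcal C^*$ otherwise. So by (1) and Lemma 4,
$$\begin{aligned}\Phi(\mathcal C_j)&\le\Phi(\mathcal C_U)+e(U,V)+\Phi(\mathcal C^*|_V)+(0.824\alpha+5\delta)\mathrm{OPT}\\&\le(1+0.824\alpha+8\delta)\mathrm{OPT}\le(1+\alpha)\mathrm{OPT}.\end{aligned}$$
Every output cluster belongs to some $\mathcal C_j$. ■

### 3.3 The Factor $1/\alpha$ is Necessary

We use the following theorem of Paradise, proposed as a hypothesis in [17].

**Theorem 9** [24] *There are constants $b,s>0$ such that, unless NP = RP, no polynomial-time algorithm distinguishes the following kinds of 3CNF formulas, in which each variable occurs in at most $b$ clauses.*

*(Yes) There is a satisfying assignment $a^*$ such that, for all $\theta$, any assignment differing from $a^*$ on a $\theta$ fraction of the variables violates at least an $s\theta$ fraction of the clauses.*

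*(No) Every assignment violates at least an $s$ fraction of the clauses.*

**Theorem 10** *There is a constant $c_0>0$ such that the following holds for all fixed $0<\epsilon\le\alpha\le1/50$. Unless NP = RP, no polynomial-time algorithm achieves error at most $c_0\epsilon/\alpha$ on all correlation clustering instances with the $(1+\alpha,\epsilon)$-property on $S$. In particular, none computes $(\alpha,m)$-patchworks with $m\le c_0/\alpha$.*

**Proof:** Take a formula as in Theorem 9 and duplicate its clauses, so that each variable occurs at least twice. Hidden constants below depend only on $b$ and $s$.

*The graph.* For each variable, arrange its clauses in a directed cycle and create a *link* vertex for each arc. For a clause with $t$ variables, create $4-t\ge1$ *private* vertices. Each satisfying assignment $\sigma$ of the clause has four *terminals*: the private vertices and, for each of its variables $x$, the outgoing link if $\sigma(x)=1$ or the incoming link if $\sigma(x)=0$.

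For each such $\sigma$, create a $4\times3$ array of new vertices and match its rows to its terminals. The *quads* are the columns of the arrays, and the rows together with their terminals. The edges are the pairs contained in a quad. The number $n$ of vertices is proportional to the number of clauses. Each vertex has at most 48 neighbors, and a vertex outside a quad has at most one neighbor in it.

*Cheap clusterings consist mostly of quads.* Let $E$ be the edge set and $\Phi_0=|E|-3n/2\le24n$. For a set $A$ of size $z$ spanning $e$ edges, let $\mathrm{def}(A)=z(z+2)/2-2e$. Direct counting gives
$$\Phi(\mathcal C)=\Phi_0+\sum_{A\in\mathcal C}\mathrm{def}(A).$$
Let $d_v$ be the number of neighbors of $v$ in $A$. The ends of an edge have exactly two common neighbors in the graph, so $d_u+d_v\le z+2$ for each edge $uv$ in $A$. Thus $4e^2/z\le\sum_{v\in A}d_v^2\le e(z+2)$, and $\mathrm{def}(A)\ge0$.

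Equality requires that $A$ contain an edge together with its quad, and that every vertex of $A$ be adjacent to an end of every edge of that quad. So equality holds exactly for quads. Any other cluster has $\mathrm{def}(A)\ge1/2$, and the degree bound gives $\mathrm{def}(A)\ge z$ when $z\ge96$. Writing $\nu(\mathcal C)$ for the number of vertices whose cluster is not a quad, we get
$$\Phi(\mathcal C)\ge\Phi_0+\nu(\mathcal C)/200.\tag{2}$$

*Decoding.* Call a clause *intact* if its private vertices, links and array vertices all lie in clusters that are quads. Each of its arrays is then clustered entirely by rows or entirely by columns. Because of the private vertices, exactly one is clustered by rows, and we say that the clause *selects* that assignment. The link between two consecutive intact clauses is covered exactly once, which forces their selections to agree on the variable.

Give each variable whose clauses are all intact its selected value, and set the other variables arbitrarily. Call the result $a_{\mathcal C}$. All but $O(\nu(\mathcal C))$ clauses are intact and select the restriction of $a_{\mathcal C}$, so they are satisfied by it. Hence there is a constant $\gamma>0$ such that, in the No case, every clustering has $\nu(\mathcal C)>8\gamma n$.

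*The Yes case.* Selecting $a^*$ everywhere partitions the graph into quads. We take this partition as the target; by (2), $\mathrm{OPT}=\Phi_0$. A $(1+\alpha)$-approximation $\mathcal C$ has $\nu(\mathcal C)=O(\alpha n)$. So $a_{\mathcal C}$ violates an $O(\alpha)$ fraction of the clauses, and differs from $a^*$ on an $O(\alpha)$ fraction of the variables. All but $O(\alpha n)$ clauses therefore have their arrays clustered exactly as in the target. Thus $\mathcal C$ misclassifies at most $K\alpha n$ vertices, for a constant $K\ge1$.

Conversely, a clustering that misclassifies at most $\gamma n$ vertices has $\nu\le8\gamma n$. This is because a misclassified vertex spoils at most two target quads, the one it leaves and the one it joins.

*Padding.* Add an isolated clique to bring the number of vertices to $n'=\lceil2K\alpha n/\epsilon\rceil\ge2n$. A clustering that does not have this clique as a cluster pays at least $n-1>\alpha\Phi_0$ extra. So in the Yes case the padded instance has the $(1+\alpha,\epsilon)$-property. Let $c_0=\gamma/(3K)$. Error $c_0\epsilon/\alpha$ then means at most $\gamma n$ misclassified vertices. Restricting the output to the original graph and testing whether $\nu\le8\gamma n$ distinguishes the two cases. The last statement follows from Fact 3. ■

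## 4 The k-median and k-means Problems

Here we must also close an optimal center for each cluster we insert. This can be done cheaply if a few centers can be spared. If they cannot, we approximate the objective itself using the following theorem. Let $\mathrm{OPT}_j$ be the optimum with $j$ clusters, and let $\mathrm{OPT}_0=\infty$.

**Theorem 11** [2] *For k-median and k-means and any fixed $\beta>0$, there is a polynomial-time algorithm that returns a $(1+\beta)$-approximate $j$-clustering whenever $\mathrm{OPT}_{j-1}>(1+\beta)\mathrm{OPT}_j$.*

Fix a polynomial-time $\rho$-approximation algorithm with $\rho$ an absolute constant [22], and let $t=\lceil88\rho/\alpha\rceil$.

**Lemma 12** *Given a $(k-2t)$-clustering of cost $X\le4\rho\,\mathrm{OPT}$, we can efficiently find a k-clustering that is an $(\alpha,O(1/\alpha))$-patchwork.*

**Proof:** We may assume $X>0$. Make each point that pays more than $X/t$ a singleton, centered at itself. Cut the rest of each cluster greedily into pieces that keep the old center, cost at most $2X/t$, and, except for the last piece, cost more than $X/t$. This adds at most $t$ clusters. We output the resulting clustering $\mathcal C$, which has at most $k-t$ clusters.

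Let $B_1,\dots,B_k$ be the optimal clusters, possibly empty, with centers $o_1,\dots,o_k$. Say that $A\in\mathcal C$ *points to* $i$ if $o_i$ is the optimal center nearest to the center of $A$, with ties broken arbitrarily. Let $a(x)$ and $o(x)$ be what $x$ pays in $\mathcal C$ and $\mathcal C^*$. If $x\in A$ and $A$ points to $i$, then the triangle inequality gives
$$d(x,o_i)^p\le\big(2a(x)^{1/p}+o(x)^{1/p}\big)^p\le6a(x)+3o(x)=:b(x).\tag{3}$$
We have $\sum_xb(x)\le9X$. Call $i$ *heavy* if $\sum_{x\in B_i}b(x)>9X/t$. At most $t$ indices are heavy.

Let $I_0$ and $I_1$ be the sets of non-heavy indices pointed to by no cluster and by exactly one cluster, respectively. Let $J$ be the set of remaining indices, and suppose $r$ clusters point into $J$. Then $|J|\le t+r/2$, and
$$|I_1|+r\le k-t=|I_0|+|I_1|+|J|-t.$$
It follows that $r\le2|I_0|$. If $A$ points to $i\in I_1$, set $\pi(A)=i$. Map the other $r$ clusters into $I_0$, using each index at most twice. Define
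$$\omega(A)=\sum_{x\in A}a(x)+\sum_{x\in B_{\pi(A)}}b(x).$$
Then $\omega(A)\le11X/t\le\alpha\,\mathrm{OPT}/2$ and $\sum_A\omega(A)\le19X$. Split $\mathcal C$ into two families on which $\pi$ is injective. Pack each family greedily into classes of weight at most $\alpha\,\mathrm{OPT}$. This gives at most $152\rho/\alpha+2$ classes.

For a class $\mathcal F$, modify $\mathcal C^*$ by inserting the clusters of $\mathcal F$ and closing the centers indexed by $\pi(\mathcal F)$. The number of clusters is still at most $k$. A point that has lost its center and is not covered by $\mathcal F$ lies in some $A\in\mathcal C\setminus\mathcal F$. Send it to the center that $A$ points to. That center is open, because no cluster outside $\mathcal F$ points into $\pi(\mathcal F)$. By (3), the cost rises by at most $\sum_{A\in\mathcal F}\omega(A)\le\alpha\,\mathrm{OPT}$. ■

**Theorem 13** *For k-median and k-means, with $\alpha$ fixed and $k$ part of the input, an $(\alpha,O(1/\alpha))$-patchwork of any instance can be found in polynomial time.*

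**Proof:** Choose $\beta>0$ with $(1+\beta)^{2t}\le1+\alpha$. For each positive $j$ with $k-2t<j\le k$, run the algorithm of Theorem 11 up to its time bound, solving $j=1$ exactly. Let $Y$ be the cost of the best clustering returned, or $\infty$ if there is none.

If some such $j$ has $\mathrm{OPT}_{j-1}>(1+\beta)\mathrm{OPT}_j$, then the largest one has $\mathrm{OPT}_j\le(1+\beta)^{2t-1}\mathrm{OPT}$. So one of the following holds:

(i) $Y\le(1+\alpha)\mathrm{OPT}$;

(ii) $k>2t$ and $\mathrm{OPT}_{k-2t}\le(1+\alpha)\mathrm{OPT}$.

If $k\le2t$, then (i) holds and we output the clustering of cost $Y$. Otherwise compute a $\rho$-approximate $(k-2t)$-clustering, of cost $X$. If $X>2\rho Y$, then (ii) fails, and we again output the clustering of cost $Y$. If $X\le2\rho Y$, then each of (i) and (ii) implies $X\le4\rho\,\mathrm{OPT}$, and we apply Lemma 12. ■

## 5 The Min-sum Clustering Problem

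**General overview of our construction.** In min-sum, a cluster can become cheap to join by evicting most of its points. We use the cost of eviction as the opening cost in a facility location instance. One additional cluster can hold all the clients and make this instance free. We let two such gadgets compete for a single spare cluster, and attach a few points whose clustering reveals the winner.

We start from Feige's hardness result [15], in the form given in [16].

**Theorem 14** [15, 16] *For all $c_1,\zeta>0$ it is NP-hard, given a set system and an integer $\kappa$, to distinguish the following cases. (Yes) Some $\kappa$ sets cover all elements. (No) For each $1\le x\le c_1\kappa$, any $x$ sets cover at most a $1-(1-1/\kappa)^x+\zeta$ fraction of the elements.*

Take $c_1=5$ and $\zeta=10^{-4}$. We may assume $\kappa\ge10^4$, since smaller $\kappa$ can be handled by exhaustive search. For a system of $M$ sets on $N$ elements, put $f=N/(2\kappa)$ and, following [20],
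$$F=\min_{\emptyset\ne I\subseteq[M]}\big(f|I|+N+2\cdot\#\{\text{elements not covered by }I\}\big).$$
Always $F\le4N$. In the Yes case $F\le1.5N$. In the No case, a choice with $|I|=\beta\kappa$ costs at least $3.5N$ if $\beta>5$. Otherwise it costs at least $(\beta/2+1+2e^{-\beta}-4\zeta)N$, which is smallest at $\beta=\ln4$. So $F\ge2.192N$.

Replicating the elements preserves $F/N$. We may therefore take $N$ to be polynomially larger than $M$, and all asymptotics below are in $N$.

### 5.1 Properties of the Construction

A *block* for a set system has one *client* point for each element, and an *anchor* consisting of $s$ coincident points. For each set $i$ it has groups $G_i$, $H_i$ and $Y_i$ of $N^3$, $N^6$ and $N^{12}$ coincident points. The distances are as follows.

- A client is at distance $N^{-3}$ from $G_i$ if its element is in set $i$, and $3N^{-3}$ otherwise. Two clients, or two different groups $G_i,G_j$, are at distance $2N^{-3}$.
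- The anchor is at distance $1/(sN)$ from every client and every $G_i$.
- $H_i$ hangs from $G_i$ by an edge of length $N^{-9}$, and $Y_i$ hangs from $H_i$ by an edge of length $fN^{-18}$. Their other distances are measured along these edges.

Now take two set systems with the same $N$, and with $M_0$ and $M_1$ sets. *Side* $j$ consists of two blocks for system $j$. Points in different blocks are at distance $\lceil\sqrt N\rceil$ on the same side, and $6N$ on different sides. The triangle inequality holds. We set $k=4M_0+4M_1+3$ and require $k,s\le N^{1/5}$. (To avoid zero distances, add $n^{-2}$ to all distances. This changes every cost by less than 1.)

A side with parameters $M$ and $F$ has two natural clusterings.

(A) With $4M+2$ clusters it can be clustered at cost $o(N)$. In each block, put the anchor with all the clients, and use the clusters $G_i\cup H_i$ and $Y_i$.

(B) With $4M+1$ clusters it can be clustered at cost $2F+o(N)$. Put the two anchors together, at cost $s^2\lceil\sqrt N\rceil=o(N)$. Let $I$ attain $F$. In each block, use $G_i\cup H_i$ and $Y_i$ for $i\notin I$. For $i\in I$, use $G_i$ and $H_i\cup Y_i$, at cost $f$. Add each client to a nearest $G_i$ with $i\in I$, at cost 1 or 3. The remaining costs total $o(N)$.

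Call the groups $G_i$ and $Y_i$ *rigid*. A cluster *owns* a rigid group if it contains at least a $1/k$ fraction of it, so every rigid group has an owner. A cluster is *mixed* if it meets two blocks. A block is *starved* if exactly $2M$ clusters are contained in it.

**Lemma 15** *For large $N$, every k-clustering of cost at most $5N$ has the following properties.*

*(a) No cluster meets both sides.*

*(b) An owner lies inside one block, contains no anchor point, and owns only one group.*

*(c) The clusters contained in a starved block cost at least $F-o(N)$.*

**Proof:** Part (a) is immediate.

For (b), a point outside $H_i\cup Y_i$ would cost at least $N^3/k>5N$ in an owner of $Y_i$. So such an owner lies inside $H_i\cup Y_i$. In an owner of $G_i$, an anchor point or a point of another block would cost at least $N^2/(ks)>5N$. A point of $G_j\cup H_j\cup Y_j$ with $j\ne i$ costs at least $2/k$ there. So over all $i$ there are at most $3kN$ such points, fewer than the $N^3/k$ needed to own a second group.

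For (c), the $2M$ clusters must be the owners, one for each rigid group. A mixed cluster has at most $5\sqrt N$ points of the block. So at most $5k\sqrt N=o(N)$ points of the block lie outside the owners. Together with the previous paragraph, this shows that all but $8kN$ points of $G_i\cup H_i\cup Y_i$ lie in the owners of $G_i$ and $Y_i$.

The owner of $Y_i$ has no point of $G_i$. The owner of $G_i$ has at most $5kN^7$ points of $Y_i$, since each costs at least $N^{-6}/k$ there. So each owner holds a $1-o(1)$ fraction of its group.

Let $I$ be the set of $i$ for which the owner of $G_i$ contains a client. All but $o(N)$ clients lie in these owners. Each such client pays at least $1-o(1)$, and at least $3-o(1)$ if $I$ does not cover it. For $i\in I$, the owner of $G_i$ has at most $5N^4$ points of $H_i$, since each is at distance at least $N^{-3}$ from a client. So the owner of $Y_i$ holds a $1-o(1)$ fraction of $H_i$, and costs at least $(1-o(1))f$. These contributions sum to at least $F-o(N)$. ■

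### 5.2 Hardness for Min-Sum Clustering

**Theorem 16** *Unless P = NP, no polynomial-time algorithm, given a metric min-sum instance and a set $Q$ on which the $(1.46,0)$-property holds, always finds a clustering of error less than $1/4$ on $Q$. This holds for $|Q|=2$, and also for $|Q|=n^{\Omega(1)}$.*

**Proof:** Suppose that exactly one of the two set systems is a Yes instance, with value $F\le1.5N$. Using (B) on the Yes side and (A) on the No side gives $\mathrm{OPT}\le2F+o(N)$. Any 1.46-approximation therefore costs at most
$$2.92F+o(N)\le4.38N+o(N),\tag{4}$$
and Lemma 15 applies to it.

Each side needs $4M$ owners and at least one more cluster for its anchors. Call a side *short* if it has exactly $4M+1$ clusters. By the choice of $k$, some side is short. On a short side all anchor points share one cluster, and both blocks are starved. If the No side were short, it would cost at least $4.384N-o(N)$, contradicting (4). So the Yes side is short, and the No side has exactly $4M+2$ clusters.

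If the No side had a mixed cluster, one of its blocks would be starved. The total cost would then be at least $2F+2.192N-o(N)$. This contradicts (4), because $0.92F\le1.38N$. So each block of the No side has exactly one cluster besides its owners, and that cluster holds its entire anchor.

Let $Q$ be the union of the two anchors of side 0, and let the target be an optimal clustering. If side 0 is the Yes side, every 1.46-approximation keeps $Q$ together. Otherwise every 1.46-approximation splits $Q$ into its two anchors. So the $(1.46,0)$-property holds on $Q$. The two partitions of $Q$ are at distance $1/2$, so a clustering of error less than $1/4$ identifies the Yes side.

By Theorem 14, we can thus choose between two formulas, and be correct whenever exactly one is satisfiable. This solves SAT by the standard argument [25]: try both values of a variable, keep the chosen formula, and repeat. If the original formula is satisfiable, the chosen formula always remains so. Finally, $n\le N^{13}$, so $s=1$ and $s=\lfloor N^{1/5}\rfloor$ give the two stated sizes of $Q$. ■

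**Interpretation:** By Fact 3, $(0.46,m)$-patchworks for min-sum are NP-hard to find, however large $m$ is. In these instances OPT is known up to a constant factor, as the algorithm of [4] requires. So that algorithm relies essentially on the property being assumed on all of $S$.

**Corollary 17** *Metric min-sum clustering is NP-hard to approximate within 1.46, even when $\mathrm{OPT}_{k-1}\ge n^{\Omega(1)}\mathrm{OPT}_k$.*

**Proof:** Take a single block without its anchor, and let $k=2M$. Clustering (B) and the proof of Lemma 15 give $\mathrm{OPT}_k=F\pm o(N)$, and $2.192/1.5>1.46$. With $k-1$ clusters, some cluster owns two rigid groups, at cost at least $N^3/k^2\ge N\cdot\mathrm{OPT}_k$. ■

## 6 Conclusions and Open Questions

For correlation clustering, k-median and k-means, the data can be efficiently partitioned into clusters of near-optimal solutions. The known $O(\epsilon/\alpha)$ guarantees follow, and they hold on all subsets at once. For min-sum, the global guarantee has no such local form.

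Our running times have exponents that grow with $1/\alpha$, exponentially so for correlation clustering. It would be useful to obtain time $g(\alpha)\,\mathrm{poly}(n)$. Our lower bound on the number of patches is proved only for correlation clustering. For min-sum, the hard subsets have polynomially small density, and we do not know whether error $O(\epsilon/\alpha)$ is achievable on subsets of constant density.
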